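# WHAT POOLED ENTROPY HIDES: THE SHARP HORIZON EXPONENT OF BOUNDED-RATIONAL RL AT FIXED ACCURACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bounded-rational reinforcement learning measures a controller by the entropy of its Gaussian-noised representations, pooled over $T$ decisions. When the pooled information density has an exponential tail of rate $\beta>1$, the known sample bound for choosing among nearby policies grows as $T^3$. We find the optimal exponent for every $\beta>0$. Consider bounded returns, finitely many actions with reference probabilities bounded below, a shared encoder, and bounded cumulative policy changes. At a fixed small accuracy, the minimax episode count is $T^{1/\kappa_\beta+o(1)}$, where

$$\kappa_\beta=\beta(1+\beta)-\Big(1+\beta-\sqrt{1+\beta+\beta^2}\Big)^2 .$$

Under bounded pooled $\chi^2$ information, the exponent is $(5+4\sqrt3)/23\approx0.5186$. The lower bound applies to every learner. Its representations have dimension $O(\log^2T)$, radius $O(\sqrt{\log T})$, and pooled complexity tending to zero. The upper bound rests on two dimension-free inequalities for the Gaussian channel with bounded inputs. One controls a Rényi entropy of optimal order. The other controls the information carried by a rare part of the input law, with the optimal coefficient on its rarity.

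## 1 INTRODUCTION

An episode can be simple on average and still contain one difficult decision. A penalty that pools representations across time gives that decision weight $1/T$, although it may determine the whole return. How useful the penalty is for learning depends on how much information the decision can carry unnoticed.

Anonymous (2027), hereafter BR, introduces such a penalty. Its statistical guarantee assumes bounded pooled complexity and an exponential tail for the pooled information density. The resulting episode count has a factor $T^3$, which BR removes only under stronger conditions that include a tail bound at every decision. Its lower bound concerns one estimator and a policy of complexity $\Theta(T)$. These results leave open whether a policy of low pooled complexity needs any horizon factor.

We show that it does, and we identify the exponent at fixed accuracy. Take the case of bounded $\chi^2$ information. For arbitrary noise, a change of measure allows one decision to distinguish about $T$ contexts. For Gaussian noise, hiding an orthogonal code behind a point mass gives about $T^{1/2}$ contexts. The Gaussian optimum lies strictly between these values. Other decisions can carry shortened copies of the codewords, which raise the pooled density exactly where the full codewords would be expensive. We call these copies a *shield*. One shield gives $T^{0.5186\ldots}$ contexts, and we prove that no arrangement in any dimension has a larger exponent.

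The paper has three parts. We first prove two sharp inequalities for the Gaussian channel (Theorems 4.1 and 4.2). We then construct the shielded code that shows both to be optimal (Proposition 4.1). Finally, we obtain matching episode bounds and a replacement for the episode budget in BR (Theorem 5.2 and Corollary 5.1).

## 2 RELATED WORK

**Evaluating many policies.** Theorems B.1 and B.2 of BR are the closest results. We use their model and their reduction to Rademacher averages of Gaussian kernels. Sharp horizon bounds are known for tabular uniform evaluation (Yin et al., 2021) and for trajectory-level supervision (Ren & Xie, 2026). Those bounds use coverage and state or function-class size, whereas our assumption concerns information pooled over time. Discarding importance ratios, as our estimator does, is an established technique (Guo et al., 2017).

**Smoothed empirical measures.** Goldfeld et al. (2020) identify $\chi^2$ information as the quantity governing parametric convergence of Gaussian-smoothed empirical laws. Block et al. (2022) settle the associated sub-Gaussian threshold. Yagli & Cuff (2019) express the soft-covering exponent through the information of Sibson (1969). These works use the information of the law being sampled. Here the hypothesis concerns a mixture, and the samples come from a component of weight $1/T$.

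**Gaussian information inequalities.** Milanian et al. (2026, Lemma 3) relate Sibson information to the Rényi entropy of a scalar Gaussian output. We use the same identity in higher dimensions. Liu et al. (2018) apply the reverse hypercontractivity of Borell (1982) to coding converses. We combine Borell's theorem with a moment inequality of Dafnis & Paouris (2017). Our second inequality also uses Föllmer's drift in the manner of Lehec (2013), together with the view of information as filtering error (Duncan, 1970). To our knowledge, both resulting inequalities are new.

## 3 PRELIMINARIES

We use the model of BR, rescaled so that the noise has unit variance. At decision $t=0,\dots,T-1$, an encoder maps the history $H_t$ to a vector $Z_t\in\mathbb R^{d_Z}$ with $|Z_t|\le M$. A head, which may depend on $t$, draws the action $A_t$ from the input $Z_t+\xi_t$. The $\xi_t$ are independent standard Gaussian vectors. We write $w_t(a\mid H)$ for the noise-averaged action probabilities of a controller $w$. The dimension and radius are finite but otherwise unrestricted.

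Let $k_z$ be the $\mathcal N(z,I)$ density, and put $\gamma=k_0$. Throughout, $\xi\sim\gamma$ is independent noise. Under the reference controller $w$, let $\mu_t$ be the law of $Z_t$, and set

$$\mu=\frac1T\sum_t\mu_t,\qquad p=\int k_z\,\mu(dz),\qquad \iota(z,y)=\log\frac{k_z(y)}{p(y)} .$$

For a law $\nu$, write $\mathsf I(\nu)=I(Z;Z+\xi)$ with $Z\sim\nu$. The pooled complexity is $C(w)=\mathsf I(\mu)$. The bounded-rational objective is $F_\lambda=J-\lambda C$, where $J$ is the expected return.

For $\beta>0$ and $Z\sim\mu$, define

$$\mathcal K_\beta(\mu)=\mathbb E\,e^{\beta\iota(Z,Z+\xi)} .$$

Thus $\mathcal K_1$ is the channel factor of BR, and $\mathcal K_1-1$ is the $\chi^2$ information. The hypothesis in BR, stated there for $\beta>1$, is

$$C(w)\le c,\qquad \Pr\{\iota>aC(w)+s\}\le Ae^{-\beta s}\quad(s\ge0).\tag{1}$$

Integrating this tail gives

$$\mathcal K_{\beta'}(\mu)\le e^{\beta'ac}\Big(1+\frac{A\beta'}{\beta-\beta'}\Big)\qquad(0<\beta'<\beta).\tag{2}$$

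**Assumption 3.1 (Local candidates).** The action set $\mathcal A$ is finite, and the positive action probabilities of $w$ are at least $b$. A countable candidate set $\mathcal Q$ is fixed before sampling. Each $q\in\mathcal Q$ has the action support of $w$ and satisfies $e^{-d_t}\le q_t/w_t\le e^{d_t}$ on it. The numbers $d_t$ are known and common to all candidates, with $\sum_td_t\le d$. Candidate encoder outputs lie within $\rho$ of the reference outputs at every history.

We write $D$ for KL divergence, $D_\alpha$ for Rényi divergence, and $h_\alpha(Y)=(1-\alpha)^{-1}\log\int p_Y^\alpha$ for Rényi entropy. Our constants are

$$B=\beta(1+\beta),\qquad u=\sqrt{1+B},\qquad \Delta=1+\beta-u=\frac{\beta}{1+\beta+u},$$

$$\kappa_\beta=B-\Delta^2=\beta u^2-(1+\beta)(u-1)^2 .$$

In particular, $\beta<\kappa_\beta<B$ and $\kappa_1=4\sqrt3-5$.

## 4 INFORMATION HIDDEN BY POOLING

Shannon entropy is insensitive to rare representations. Rényi entropies of order below one give them more weight. Our first result finds the smallest order that the information moment controls.

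**Theorem 4.1 (Rényi entropy from the information moment).** *Let $\beta>0$, and let $Z\sim\mu$ have bounded support in any finite dimension. Then*

$$h_{1/u^2}(Z+\xi)-h_{1/u^2}(\xi)\le\frac1\beta\log\mathcal K_\beta(\mu).$$

*The order is optimal. For each order in $(0,1/u^2)$, there are laws in growing dimension for which $\mathcal K_\beta\to1$ while the entropy difference of that order tends to infinity.*

For example, $\chi^2$ information controls the Rényi entropy of order $1/3$ and of no smaller order. The proof in Appendix A passes through the reciprocal orders $1$, $1+\beta$ and $1+\beta+\beta^2$.

**Theorem 4.2 (Information in a rare component).** *For $\beta>0$ and laws $\mu,\nu$ of bounded support in any finite dimension,*

$$\kappa_\beta\,\mathsf I(\nu)\le D(\nu\|\mu)+u^2\log\mathcal K_\beta(\mu).$$

*The coefficient $\kappa_\beta$ cannot be increased, even if $u^2$ is replaced by an arbitrary dimension-free constant.*

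Since $\mu_t\le T\mu$, a bounded pooled moment gives $\mathsf I(\mu_t)\le\kappa_\beta^{-1}\log T+O(1)$ at every decision. Appendix B proves a stronger form that allows the channel itself to be perturbed.

**Why the noise distribution matters.** For any channel, a change of measure gives $\beta\,\mathsf I(\nu)\le D(\nu\|\mu)+\log\mathcal K_\beta(\mu)$. The coefficient $\beta$ is optimal for general channels. To see this, transmit the inputs $1,\dots,n$ exactly, and let input $0$ produce a uniform output on $\{1,\dots,n\}$. If the nonzero inputs share total mass $1/T$ equally, then $\mathcal K_\beta\le1+n^\beta/T$. The improvement from $\beta$ to $\kappa_\beta$ therefore depends on the noise being Gaussian.

**An extremal family.** The next construction proves both optimality claims (Appendix C).

**Proposition 4.1 (A shielded code).** *Fix $\beta,\eta>0$. For all large $T$, there is an integer $n$ with*

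$$\log n=\kappa_\beta^{-1}\log T-O(\sqrt{\log T})$$

*and the following property. Put $s=\sqrt{2\log n}$. There are unit vectors $e_1,\dots,e_n$ in dimension $O(\log^2T)$, a radius $M=s+O(1)$, and an integer $1\le m<T$ such that*

$$\mu=\frac{T-m-1}{T}\,\delta_0+\frac mT\,\mathrm{Unif}\Big\{\frac su e_i\Big\}+\frac1T\,\mathrm{Unif}\{Me_i\}$$

*satisfies $\mathcal K_\beta(\mu)=1+O(e^{-s})$. Each index $i$ can be recovered from $Me_i+\xi$ with error probability at most $\eta$.*

The middle component is the shield. The cost of a full codeword is dominated by noise that pushes it farther along its own direction. Its shortened copy raises the pooled density in that region, while remaining cheap because it is close to the origin.

## 5 STATISTICAL CONSEQUENCES

**Evaluating nearby policies.** Let $\Phi$ be a known function of the episode with $|\Phi|\le1$. For accuracy $\varepsilon$, put $L=\min\{T,\lceil(3d/\varepsilon)^2\rceil\}$, and let $\mathcal S$ contain the $L$ decisions with the largest $d_t$. From independent episodes $\tau_1,\dots,\tau_N$ under $w$, form

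$$\widehat\Phi(q)=\frac1N\sum_{i=1}^N\Phi(\tau_i)\prod_{t\in\mathcal S}\frac{q_t(A_{it}\mid H_{it})}{w_t(A_{it}\mid H_{it})}.\tag{3}$$

**Theorem 5.1 (Uniform evaluation from a pooled moment).** *Suppose Assumption 3.1 holds. Let $\beta>0$, $\varepsilon,\delta\in(0,1/2]$, and $\Lambda=\log T+u^2\log\mathcal K_\beta(\mu)$. There is a constant $C_1$, depending only on $\beta,|\mathcal A|,b,d$, such that*

$$N\ge\exp\Big\{\frac{\Lambda}{\kappa_\beta}+C_1\sqrt{\Lambda\log(1/\varepsilon)}+C_1\log\frac1\varepsilon\Big\}+\frac{C_1}{\varepsilon^2}\log\frac1\delta$$

*implies, with probability at least $1-\delta$,*

$$\sup_{q\in\mathcal Q}|\widehat\Phi(q)-\mathbb E_q\Phi|\le\varepsilon+8e^{2d}L\rho/b .$$

**The minimax episode count.** Fix $|\mathcal A|\ge2$, $0<b\le1/2$, $d>0$ and $V>1$. Consider all instances of Assumption 3.1 with $\rho=0$, episode return in $[0,1]$, and $\mathcal K_\beta(\mu)\le V$. The learner knows the controllers and the reward function, but not the environment. Let $N^*(T)$ be the least number of episodes with which some learner finds an $\varepsilon$-optimal candidate for $J$, with probability at least $3/4$, on every instance.

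**Theorem 5.2 (The exact horizon exponent).** *For fixed $\beta>0$ and fixed $0<\varepsilon\le(1-e^{-d})/5$,*

$$\log N^*(T)=\frac{\log T}{\kappa_\beta}+O(\sqrt{\log T}).$$

*If the moment bound is replaced by (1), with fixed $c>0$, $a\ge1$ and $A>1$, then $N^*(T)=T^{1/\kappa_\beta+o(1)}$.*

*The lower bounds also hold for learners that explore arbitrarily, and for every objective $F_\lambda$. The hard instances have $C(w)\to0$, $d_Z=O(\log^2T)$ and $M=O(\sqrt{\log T})$.*

Table 1: **Horizon exponents at fixed accuracy.** The bound in BR assumes $\beta>1$.

| $\beta$ | Bound in BR | Change of measure, $1/\beta$ | Exact value, $1/\kappa_\beta$ |
|---|---|---|---|
| $1/2$ | none | 2 | 1.392 |
| $1$ | none | 1 | 0.519 |
| $2$ | 3 | 0.5 | 0.170 |

The hard candidates change only one head. For $d\le\log(4/3)$, they also meet the head and encoder conditions of BR's horizon-free Theorem B.2. The per-decision tail assumption in that theorem therefore cannot be replaced by its pooled version.

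**The complete objective.** The upper bound extends to the entropy penalty and encoder changes treated in BR. There the return lies in $[0,R_{\max}]$, and $R_\lambda=R_{\max}+2\lambda M^2$.

**Corollary 5.1 (Replacing the cubic budget).** *Take a countable candidate set under the hypotheses of BR's Theorem B.1. Keep the approximation budget in the second line of its equation (10), and drop the episode budget in the first line. Fix $|\mathcal A|,b,d,c,a,A,\beta,\delta$, and suppose $R_\lambda/\varepsilon\le T^{o(1)}$. For large $T$, a rule based on (3) finds an $\varepsilon$-optimal candidate for $F_\lambda$, with probability at least $1-\delta$, from $T^{1/\kappa_\beta+o(1)}$ episodes.*

Appendix D proves these three results.

## 6 DISCUSSION AND CONCLUSION

Pooling has an unavoidable statistical cost, even when the measured complexity tends to zero. Gaussian noise keeps this cost below what a general change of measure allows. Under the tail conditions in BR, the fixed-accuracy factor $T^3$ improves to $T^{1/\kappa_\beta+o(1)}$, with exponent below $0.519$, and no learner attains a smaller exponent.

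**Limitations.** We do not optimize the dependence on accuracy, and the bound in BR can be better when $\varepsilon$ is polynomially small in $T$. We also do not determine the best coefficient of $\log\mathcal K_\beta$ in Theorem 4.2. The lower bound needs a growing radius, since a fixed radius gives $\mathsf I(\mu_t)\le M^2/2$ at every decision. The results concern sample counts for a fixed candidate set and do not analyze the training dynamics of BR's algorithm.

## REFERENCES

Anonymous. Rational agents resist entropy: Bounded rationality as the principled objective for RL under finite samples. Under review at *ICLR*, 2027.

Adam Block, Zeyu Jia, Yury Polyanskiy, and Alexander Rakhlin. Rate of convergence of the smoothed empirical Wasserstein distance. *arXiv:2205.02128*, 2022.

Christer Borell. Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift*, 180:225–234, 1982.

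Nikos Dafnis and Grigoris Paouris. An inequality for moments of log-concave functions on Gaussian random vectors. In *Geometric Aspects of Functional Analysis*, Springer, 2017. arXiv:1601.02492.

Tyrone E. Duncan. On the calculation of mutual information. *SIAM Journal on Applied Mathematics*, 19(1):215–220, 1970.

Amedeo Roberto Esposito, Michael Gastpar, and Ibrahim Issa. Sibson's α-mutual information and its variational representations. arXiv preprint, 2024.

Ziv Goldfeld, Kristjan Greenewald, Jonathan Niles-Weed, and Yury Polyanskiy. Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Transactions on Information Theory*, 66(7), 2020.

Zhaohan Daniel Guo, Philip S. Thomas, and Emma Brunskill. Using options and covariance testing for long horizon off-policy policy evaluation. In *NeurIPS*, 2017.

Michel Ledoux and Michel Talagrand. *Probability in Banach Spaces*. Springer, 1991.

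Joseph Lehec. Representation formula for the entropy and functional inequalities. *Annales de l'IHP Probabilités et Statistiques*, 49(3):885–899, 2013. arXiv:1006.3028.

Jingbo Liu, Ramon van Handel, and Sergio Verdú. Second-order converses via reverse hypercontractivity. *arXiv:1812.10129*, 2018.

Mohammad Milanian, Alex Dytso, and Martina Cardone. α-mutual information for the Gaussian noise channel. *arXiv:2604.10922*, 2026.

Xuanfei Ren and Tengyang Xie. When does trajectory-level supervision permit efficient offline reinforcement learning? *arXiv:2606.18531*, 2026.

Robin Sibson. Information radius. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 14:149–160, 1969.

Semih Yagli and Paul Cuff. Exact exponent for soft covering. *IEEE Transactions on Information Theory*, 65(10), 2019.

Ming Yin, Yu Bai, and Yu-Xiang Wang. Near-optimal provable uniform convergence in offline policy evaluation for reinforcement learning. In *AISTATS*, 2021.

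## A THE RÉNYI ENTROPY INEQUALITY

**Two published inequalities.** Theorem 1.1 of Dafnis & Paouris (2017) states that $\mathbb E\phi(\sqrt r\,\xi)\ge(\mathbb E\phi(\xi)^r)^{1/r}$ for log-concave $\phi$ and $0<r\le1$. Hence, for convex $f$ and $\alpha\ge1$,

$$\big(\mathbb E e^{-f(\sqrt\alpha\,\xi)/\alpha}\big)^\alpha\le\mathbb Ee^{-f(\xi)}.\tag{4}$$

Let $U_\theta h(x)=\mathbb Eh(\theta x+\sqrt{1-\theta^2}\,\xi)$ and $\|h\|_r=(\mathbb Eh(\xi)^r)^{1/r}$. For positive $h$, the theorem of Borell (1982) gives

$$\|U_\theta h\|_{r'}\ge\|h\|_r\qquad\text{if }r'\le r<1\text{ and }0\le\theta\le\sqrt{\frac{1-r}{1-r'}} .\tag{5}$$

**Notation.** Write $\mathsf K=\log\mathcal K_\beta(\mu)$, so that $e^{\mathsf K}=\mathbb E_\mu e^{\beta D_{1+\beta}(k_Z\|p)}$. The function

$$\psi(y)=\log\frac{p(y)}{\gamma(y)}=\log\mathbb E_\mu e^{Z\cdot y-|Z|^2/2}$$

is convex and Lipschitz. For $\alpha\ge1$, define

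$$R_\alpha=\mathbb Ee^{\psi(\sqrt\alpha\,\xi)/\alpha},\qquad p_\alpha(x)=R_\alpha^{-1}\gamma(x)\,e^{\psi(\sqrt\alpha\,x)/\alpha}.$$

Then $p_\alpha$ is a probability density and $R_1=1$. Direct substitution gives

$$R_\alpha=\frac{\int p^{1/\alpha}}{\int\gamma^{1/\alpha}}=\int\big(\mathbb E_\mu k_{Z/\sqrt\alpha}(x)^\alpha\big)^{1/\alpha}dx.\tag{6}$$

**Lemma A.1 (Rescaling a representation).** *For every $z$ and every $\alpha\ge1$,*

$$\alpha D_{1+\beta}(k_{z/\sqrt\alpha}\|p_\alpha)\le D_{1+\beta}(k_z\|p)+\alpha\log R_\alpha .$$

*Proof.* The function $f_z(x)=\psi(z+x)-z\cdot x-|z|^2/2$ is convex, and

$$\frac{p(z+x)}{\gamma(x)}=e^{f_z(x)},\qquad\frac{p_\alpha(z/\sqrt\alpha+x)}{\gamma(x)}=R_\alpha^{-1}e^{f_z(\sqrt\alpha\,x)/\alpha}.$$

Consequently,

$$e^{\beta D_{1+\beta}(k_z\|p)}=\mathbb Ee^{-\beta f_z(\xi)},\qquad e^{\beta D_{1+\beta}(k_{z/\sqrt\alpha}\|p_\alpha)}=R_\alpha^\beta\,\mathbb Ee^{-\beta f_z(\sqrt\alpha\,\xi)/\alpha}.$$

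Apply (4) to $\beta f_z$. □

**Lemma A.2 (Lowering the order).** *If $1\le\alpha\le1+\beta$ and $\alpha'=1+\alpha\beta$, then*

$$\alpha'\log R_{\alpha'}\le\mathsf K+\beta\alpha\log R_\alpha .$$

*Proof.* Put $\theta=\sqrt{\alpha/\alpha'}\le1$. Let $p'$ be the density of $\theta X+\sqrt{1-\theta^2}\,\xi$, where $X\sim p_\alpha$. For fixed $z$, set $h(x)=p_\alpha(z/\sqrt\alpha+x)/\gamma(x)$. Reversibility of $U_\theta$ gives

$$U_\theta h(x)=p'(z/\sqrt{\alpha'}+x)/\gamma(x).$$

The assumptions on $\alpha$ say that $1-\alpha'\le-\beta$ and $\theta^2\le(1+\beta)/\alpha'$. Therefore (5) yields

$$D_{\alpha'}(k_{z/\sqrt{\alpha'}}\|p')=-\log\|U_\theta h\|_{1-\alpha'}\le-\log\|h\|_{-\beta}=D_{1+\beta}(k_{z/\sqrt\alpha}\|p_\alpha).$$

Apply Hölder's inequality to the last integral in (6). Then use the preceding display and Lemma A.1:

$$R_{\alpha'}^{\alpha'}\le\mathbb E_\mu\int k_{Z/\sqrt{\alpha'}}^{\alpha'}\,(p')^{1-\alpha'}\le\mathbb E_\mu e^{\alpha\beta D_{1+\beta}(k_{Z/\sqrt\alpha}\|p_\alpha)}\le e^{\mathsf K}R_\alpha^{\alpha\beta}.\qquad\square$$

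*Proof of the inequality in Theorem 4.1.* Apply Lemma A.2 at $\alpha=1$ and then at $\alpha=1+\beta$. This gives

$$u^2\log R_{u^2}\le(1+\beta)\mathsf K.\tag{7}$$

By (6), the entropy difference of order $1/\alpha$ equals $\alpha\log R_\alpha/(\alpha-1)$. Divide (7) by $u^2-1=\beta(1+\beta)$. □

## B INFORMATION IN A RARE COMPONENT

**Theorem B.1 (Stability under a change of channel).** *Let $\mu$ have bounded support. Let $(Z,Y)$ be any pair for which $D(P_Z\|\mu)$ and $\omega=\mathbb ED(P_{Y\mid Z}\|k_Z)$ are finite. With $I=I(Z;Y)$,*

$$\beta u^2I-(1+\beta)\big((u-1)\sqrt I+\sqrt\omega\big)^2\le D(P_Z\|\mu)+u^2\mathsf K .$$

Taking $Y=Z+\xi$ gives $\omega=0$ and proves the inequality in Theorem 4.2.

**Tools.** We use the Donsker–Varadhan inequality $\mathbb E_Qf\le D(Q\|P)+\log\mathbb E_Pe^f$. We also use two facts from Lehec (2013, Proposition 1, Theorem 2 and Lemma 10). In this appendix, $t\in[0,1]$ denotes Brownian time.

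1. If $W$ is a Brownian motion in a filtration and $v$ is adapted, then the law of $W_1+\int_0^1v_t\,dt$ has divergence at most $\frac12\mathbb E\int_0^1|v_t|^2dt$ from $\gamma$.
2. Suppose $D(P_Y\|\gamma)<\infty$, and join $0$ to $Y$ by a Brownian bridge. In its own filtration, this process is a Brownian motion plus an adapted drift that attains equality in the first fact.

*Proof of Theorem B.1.* Put $\Gamma=\mathbb ED_{1+\beta}(k_{Z/u}\|p_{u^2})$. We bound it from both sides.

**Upper bound.** Lemma A.1, equation (7) and Donsker–Varadhan give

$$\beta u^2\Gamma\le\beta\,\mathbb ED_{1+\beta}(k_Z\|p)+B\mathsf K\le D(P_Z\|\mu)+u^2\mathsf K.\tag{8}$$

**Two filtrations.** Let $(Y_t)$ be a Brownian bridge from $0$ to $Y$, conditionally independent of $Z$ given $Y$. Let $\mathcal G_t$ be its filtration, and put $\mathcal F_t=\mathcal G_t\vee\sigma(Z)$. Since $Z$ is bounded and $\omega$ is finite, $\mathbb ED(P_{Y\mid Z}\|\gamma)$ is finite. Apply the second fact conditionally on $Z$, and then unconditionally:

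$$Y_t=W_t+\int_0^tv_s\,ds=\widehat W_t+\int_0^t\widehat v_s\,ds .$$

Here $W$ is an $\mathcal F$-Brownian motion, hence independent of $Z$, and $\widehat W$ is a $\mathcal G$-Brownian motion. Projecting the first decomposition onto $\mathcal G$ and using uniqueness of the semimartingale decomposition gives $\widehat v_t=\mathbb E[v_t\mid\mathcal G_t]$. Define

$$\widehat Z_t=\mathbb E[Z\mid\mathcal G_t],\qquad\widetilde Z_t=Z-\widehat Z_t,\qquad\widetilde v_t=v_t-\widehat v_t .$$

Use the inner product $\langle f,g\rangle=\mathbb E\int_0^1f_t\cdot g_t\,dt$. Both $\widehat Z$ and $\widehat v$ are orthogonal to both $\widetilde Z$ and $\widetilde v$. Hence

$$I=\mathbb ED(P_{Y\mid Z}\|\gamma)-D(P_Y\|\gamma)=\tfrac12\|\widetilde v\|^2,$$

$$\omega=\tfrac12\|v\|^2-\mathbb E[Z\cdot Y]+\tfrac12\mathbb E|Z|^2=\tfrac12\|v-Z\|^2\ge\tfrac12\|\widetilde v-\widetilde Z\|^2 .$$

Set $\mathcal E=\frac12\|\widetilde v-\widetilde Z/u\|^2$. Since $u\widetilde v-\widetilde Z=(u-1)\widetilde v+(\widetilde v-\widetilde Z)$, the triangle inequality gives

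$$u^2\mathcal E\le\big((u-1)\sqrt I+\sqrt\omega\big)^2.\tag{9}$$

**Lower bound.** Define

$$X=\widehat W_1+\frac1u\int_0^1\widehat Z_t\,dt=\frac Zu+W_1+\int_0^1\Big(\widetilde v_t-\frac{\widetilde Z_t}u\Big)dt .$$

Apply the first fact to each expression, conditionally on $Z$ for the second one. We obtain

$$D(P_X\|\gamma)\le\frac{\|\widehat Z\|^2}{2u^2},\qquad\mathbb ED(P_{X\mid Z}\|k_{Z/u})\le\mathcal E .$$

Moreover, $\mathbb E[Z\cdot X]=\langle\widetilde Z,\widetilde v\rangle+\|\widehat Z\|^2/u$ and $\mathbb E\log(p_{u^2}/\gamma)(X)\le D(P_X\|\gamma)$. It follows that

$$\begin{aligned}\mathbb E\log\frac{k_{Z/u}(X)}{p_{u^2}(X)}&\ge\frac{\mathbb E[Z\cdot X]}u-\frac{\mathbb E|Z|^2}{2u^2}-\frac{\|\widehat Z\|^2}{2u^2}\\&=\frac{\langle\widetilde Z,\widetilde v\rangle}u-\frac{\|\widetilde Z\|^2}{2u^2}=I-\mathcal E .\end{aligned}$$

Conditionally on $Z$, apply Donsker–Varadhan with reference law $k_{Z/u}$ and function $\beta\log(k_{Z/u}/p_{u^2})$. After averaging, this gives $\beta(I-\mathcal E)\le\mathcal E+\beta\Gamma$. Multiply by $u^2$ and use (8) and (9). □

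## C THE SHIELDED CODE

*Proof of Proposition 4.1.* **Parameters.** Choose $c_0>3$ with $e^{-(c_0-3)^2/2}\le\eta/2$, and put $C_0=Bc_0+\beta+1$. Let $n$ be the largest integer such that

$$n^{\kappa_\beta}e^{C_0s}\le T,\qquad s=\sqrt{2\log n}.$$

This gives the stated size of $n$. Set $M=s+c_0$ and $m=\lfloor Te^{-s}n^{-B/u^2}\rfloor$. Because $B/u^2<\beta<\kappa_\beta$, the number inside the floor is at least one. Thus

$$\tfrac12e^{-s}n^{-B/u^2}\le m/T\le e^{-s}n^{-B/u^2}.$$

The origin has mass $\pi_0=1-O(e^{-s})$, which exceeds $1/2$ for large $T$.

We need only unit vectors with $e_i\cdot e_j\le1/s$ for $i\ne j$. Take independent normalized sign vectors in dimension $\lceil2s^4\rceil$. By Hoeffding's inequality, each pair violates the condition with probability at most $e^{-s^2}=n^{-2}$. A union bound shows that a suitable family exists.

**Decoding.** Let $j(y)$ maximize $e_j\cdot y$, with ties broken by index. Suppose $Y=Me_i+\xi$. For large $T$ and $j\ne i$, we have $e_j\cdot Y\le2+e_j\cdot\xi$. An error therefore requires either $\max_je_j\cdot\xi\ge s+1$ or $e_i\cdot\xi\le3-c_0$. These events have total probability at most $e^{-s}+\eta/2\le\eta$.

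**The pooled density.** The origin gives $\psi\ge\log\pi_0\ge-\log2$. The $i$th shield point gives

$$\psi(y)\ge\log\frac{m}{Tn}+\frac su\,e_i\cdot y-\frac{s^2}{2u^2}\ge-s-\log2+\frac su(e_i\cdot y-us),\tag{10}$$

where we used $1+B/u^2+1/u^2=2$. Average these two lower bounds, giving (10) the weight $u\Delta/\beta=u/(1+\beta+u)<1$. For every $i$, this yields

$$e^{-\beta\psi(y)}\le(2e^s)^\beta\exp\{-\Delta s\,(e_i\cdot y-us)\}.\tag{11}$$

**The information moment.** Completing the square gives

$$\mathcal K_\beta(\mu)=\int e^{B|z|^2/2}\,\mathbb Ee^{-\beta\psi((1+\beta)z+\xi)}\,\mu(dz).$$

The origin contributes at most $\pi_0^{1-\beta}=1+O(e^{-s})$. The shield contributes at most $(m/T)\,n^{B/u^2}2^\beta\le2^\beta e^{-s}$.

For a full codeword, $(1+\beta)M-us\ge\Delta s$. By (11), the full codewords contribute at most

$$\frac{(2e^s)^\beta}{T}\exp\Big\{\frac{BM^2}2-\Delta^2s^2+\frac{\Delta^2s^2}2\Big\}=O\Big(\frac{n^{\kappa_\beta}e^{(Bc_0+\beta)s}}T\Big)=O(e^{-s}).$$

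Adding the three contributions proves the proposition. □

*Optimality in Theorem 4.1.* The construction also permits orthonormal $e_i$, for which $\mathbb E\max_ie_i\cdot\xi=(1-o(1))s$. For fixed $\alpha>u^2$, Jensen's inequality and (10) give

$$\alpha\log R_\alpha\ge\mathbb E\psi(\sqrt\alpha\,\xi)\ge s^2\big(\sqrt\alpha/u-1-o(1)\big)\longrightarrow\infty.$$

Meanwhile $\mathcal K_\beta(\mu)\to1$. □

*Optimality in Theorem 4.2.* Let $\nu$ be uniform on the full codewords. Then $D(\nu\|\mu)=\log T$ and $\log\mathcal K_\beta(\mu)\to0$. Fano's inequality gives $\mathsf I(\nu)\ge(1-\eta)\log n-\log2$. Any valid coefficient is therefore at most $\kappa_\beta/(1-\eta)$. Let $\eta\downarrow0$. □

## D EPISODE BOUNDS

### D.1 Sampling from one decision

For independent $Z_1,\dots,Z_N\sim\nu$, define

$$\mathcal R_N(\nu)=\frac1N\,\mathbb E\int\Big(\sum_ik_{Z_i}(y)^2\Big)^{1/2}dy .$$

**Lemma D.1 (Complexity of a rare component).** *Let $\mu$ have bounded support, let $\nu\le T\mu$, and put $\Lambda=\log T+u^2\mathsf K$. There is a constant $C_\beta$, depending only on $\beta$, such that for $\zeta\in(0,1)$ we have $\mathcal R_N(\nu)\le\zeta$ whenever*

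$$\log N\ge\frac\Lambda{\kappa_\beta}+C_\beta\Big(\sqrt{\Lambda\log(1/\zeta)}+\log\frac1\zeta\Big).$$

*Proof.* For $r\ge2$, put

$$r'=\frac r{r-1},\qquad g(y)=\big(\mathbb E_\nu k_Z(y)^{r'}\big)^{1/r'},\qquad S=\int g .$$

The $\ell^2$ norm is at most the $\ell^{r'}$ norm. Jensen's inequality then gives

$$\mathcal R_N(\nu)\le N^{-1/r}S.\tag{12}$$

We bound $S$ using the standard tilted law for Sibson information (see Esposito et al., 2024):

$$Q(dz,dy)=S^{-1}k_z(y)^{r'}g(y)^{1-r'}\,\nu(dz)\,dy .$$

Its output density is $g/S$. Define $I$ and $\omega$ under $Q$ as in Theorem B.1, and put $D_0=D(Q_Z\|\nu)$. All three are finite because $\nu$ has bounded support. The divergences of $Q$ from $\nu\otimes Q_Y$ and from $\nu(dz)k_z(y)\,dy$ are

$$I+D_0=r'\,\mathbb E_Q\log\frac{k_Z(Y)}{g(Y)},\qquad\omega+D_0=(r'-1)\,\mathbb E_Q\log\frac{k_Z(Y)}{g(Y)}-\log S .$$

Eliminating the expectation gives

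$$r\log S=I-r\omega-(r-1)D_0.\tag{13}$$

Since $D(Q_Z\|\mu)\le D_0+\log T$, expanding the square in Theorem B.1 gives

$$I\le\frac{\Lambda+D_0}{\kappa_\beta}+c_1\sqrt{I\omega}+c_1\omega,$$

where $c_1$ depends only on $\beta$. Suppose $r\ge r_0=\max\{2,\,2c_1^2,\,4c_1,\,1+2/\kappa_\beta\}$. Use $c_1\sqrt{I\omega}\le c_1^2I/r+r\omega/4$ and rearrange:

$$I\le\Big(1+\frac{2c_1^2}r\Big)\frac\Lambda{\kappa_\beta}+(r-1)D_0+r\omega .$$

By (13), $r\log S\le(1+2c_1^2/r)\Lambda/\kappa_\beta$. By (12), it suffices that $\log N\ge r\log S+r\log(1/\zeta)$. Choose $r=r_0+\sqrt{\Lambda/\log(1/\zeta)}$. □

### D.2 Uniform evaluation

*Proof of Theorem 5.1.* **Omitted decisions.** Let $\bar q$ follow $q$ on $\mathcal S$ and $w$ elsewhere. Then $\widehat\Phi(q)$ is unbiased for $\mathbb E_{\bar q}\Phi$.

Hoeffding's lemma, applied to $\log(w_t/q_t)$ under $q_t$, gives $D(q_t\|w_t)\le d_t^2/2$ at each history. Outside $\mathcal S$, we have $d_t\le d/L$. The chain rule and Pinsker's inequality give

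$$|\mathbb E_q\Phi-\mathbb E_{\bar q}\Phi|\le\Big(\sum_{t\notin\mathcal S}d_t^2\Big)^{1/2}\le\varepsilon/3 .$$

**Retained decisions.** Let $\epsilon_i$ be independent uniform signs. Composing with $\ell$-Lipschitz maps that vanish at zero multiplies an absolute Rademacher average by at most $2\ell$ (Ledoux & Talagrand, 1991, Theorem 4.12).

After symmetrization, apply this principle to $x\mapsto\Phi(\tau_i)(e^x-1)$ on $[-d,d]$, with $\ell=e^d$. Split the log weight into its $L$ terms. Apply the principle again to $x\mapsto\log(1+x/w_t)$ on the admissible range, with $\ell=e^d/b$. This gives

$$\mathbb E\sup_q|\widehat\Phi(q)-\mathbb E_{\bar q}\Phi|\le\frac2{\sqrt N}+\frac{8e^{2d}}b\sum_{t\in\mathcal S}\mathbb E\sup_q\Big|\frac1N\sum_i\epsilon_i\,(q_t-w_t)(A_{it}\mid H_{it})\Big| .$$

Replacing a candidate's encoder by the reference encoder changes each action probability by at most $\rho/2$. After this replacement, $(q_t-w_t)(a\mid H_t)$ has the form $\int f(a,y)k_{Z_t}(y)\,dy$ with $|f|\le1$. Each summand is therefore at most

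$$\rho+\sum_{a\in\mathcal A}\mathbb E\int\Big|\frac1N\sum_i\epsilon_i\mathbf 1\{A_{it}=a\}\,k_{Z_{it}}(y)\Big|\,dy\le\rho+|\mathcal A|\,\mathcal R_N(\mu_t).$$

Apply Lemma D.1 with $\zeta=\varepsilon b/(24e^{2d}L|\mathcal A|)$. The terms containing $\mathcal R_N$ then total at most $\varepsilon/3$. Also $\log(1/\zeta)=O(\log(1/\varepsilon))$, so the lemma's sample requirement holds for large $C_1$.

**Concentration.** Changing one episode changes the supremum by at most $2e^d/N$. McDiarmid's inequality adds $e^d\sqrt{2\log(1/\delta)/N}$. For large $C_1$, this term and $2/\sqrt N$ total at most $\varepsilon/3$. □

*Proof of Corollary 5.1.* Let $G$ be the episode return and $c_w(z)=D(k_z\|p)$. Lemma B.2 of BR shows that $c_w$ is $2M$-Lipschitz on the encoder ball, with values in $[0,2M^2]$. It also gives

$$0\le F_\lambda(q)-\mathbb E_q\Big[G-\frac\lambda T\sum_tc_w(Z^q_t)\Big]\le\lambda\Delta_{\rm KL},$$

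where $Z_t^q$ is the candidate's encoder output and $\Delta_{\rm KL}=d\tanh(d/2)+\rho^2/2$.

BR assumes an estimate $\widehat c_w$ with uniform error $\epsilon_{\rm cost}$. Clip it to $[0,2M^2]$. Using the reference encoder, put

$$\Phi=R_\lambda^{-1}\Big[G-\frac\lambda T\sum_t\widehat c_w(Z_t)\Big].$$

Apply Theorem 5.1 at accuracy $\min\{1/2,\varepsilon/(8R_\lambda)\}$, using (2) with some $\beta'<\beta$. Here $L\le T^{o(1)}$, so $8e^dL\le T$ for large $T$. An $\eta_{\rm opt}$-maximizer of $R_\lambda\widehat\Phi$ then has regret at most

$$\frac\varepsilon4+\frac{2R_\lambda e^dT\rho}b+4\lambda M\rho+2\lambda\epsilon_{\rm cost}+\eta_{\rm opt}+\lambda\Delta_{\rm KL}.$$

BR's approximation budget bounds the sum of all terms after the first by $3\varepsilon/4$. The episode count is $T^{1/\kappa_{\beta'}+o(1)}$. Let $\beta'\uparrow\beta$. □

### D.3 The matching lower bound

*Proof of Theorem 5.2.* **Upper bounds.** Apply Theorem 5.1 to the return at accuracy $\varepsilon/3$ with $\delta=1/4$, and choose an $\varepsilon/3$-maximizer of (3). Under (1), use (2) and let $\beta'\uparrow\beta$.

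**The task.** Take Proposition 4.1 with $\eta=1/100$. The environment has unknown labels $\ell\in\{-1,1\}^n$. Each episode draws a uniform context $i$ and shows $(i,t)$ at decision $t$. The encoder outputs $(s/u)e_i$ at the first $m$ decisions, $Me_i$ at the last decision, and zero otherwise.

Only the actions $-1$ and $1$ are used. The terminal observation reveals $\ell_i$, and the return is $\mathbf 1\{A_{T-1}=\ell_i\}$. The reference controller chooses uniformly between the two actions at every decision.

The pooled law is the law $\mu$ of Proposition 4.1, whatever actions are taken. Thus $\mathcal K_\beta(\mu)\to1$, and Jensen's inequality gives $C(w)\le\beta^{-1}\log\mathcal K_\beta(\mu)\to0$. Markov's inequality verifies (1) for large $T$. All controllers with this encoder have equal complexity, so their differences in $F_\lambda$ equal their differences in $J$.

**The candidates.** Put $h=1-e^{-d}$. For each $\ell'\in\{-1,1\}^n$, the candidate $q_{\ell'}$ changes only the last head. On input $y$, it chooses $\ell'_{j(y)}$ with probability $(1+h)/2$, where $j$ is the decoder from Appendix C. Its action ratios lie in $[1-h,1+h]\subseteq[e^{-d},e^d]$. Assumption 3.1 therefore holds with $d_{T-1}=d$ and all other $d_t=0$. The decoding guarantee gives

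$$\Big|J(q_{\ell'})-\frac12-\frac h{2n}\sum_i\ell_i\ell'_i\Big|\le h\eta.\tag{14}$$

**Unseen contexts.** Draw $\ell$ uniformly, and give any learner at most $n/2$ episodes with arbitrary actions. At least half the contexts remain unseen. Given the data and the learner's randomness, their labels are independent uniform signs. With probability at least $1/2$, the selected $\ell'$ therefore satisfies $n^{-1}\sum_i\ell_i\ell'_i\le1/2$.

On this event, (14) gives

$$J(q_\ell)-J(q_{\ell'})\ge h/4-2h\eta>h/5\ge\varepsilon .$$

Some fixed $\ell$ thus makes the learner fail with probability at least $1/2$. Hence

$$N^*(T)>n/2=T^{1/\kappa_\beta}e^{-O(\sqrt{\log T})}.\qquad\square$$
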